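\documentclass[a4paper, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\mbf}{\mathbf}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Two threshold tests achieve the capacity of jammed frequency hopping channels with symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the frequency hopping channel of Wiese and Papadimitratos, which has $K$ subbands with additive noise of mean zero and finite variance. We give a short, self-contained proof that its capacity is positive exactly when the sender has more power than the jammer, and that it then equals the common randomness assisted capacity if the noise is symmetric. The decoder applies two threshold tests to each codeword, and no coding theorem for arbitrarily varying channels is invoked. The original statement does not assume symmetric noise, but its proof does, and we show that the assumption cannot be dropped. For general noise, a positive capacity is at most $\log K$ below the assisted one. In an example with exponential noise, the gap is of order $\log K$ for large $K$.
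\end{abstract}

\section{Introduction}

A jammer who knows the code used on a wireless link can do more than add noise: it can transmit a codeword of its own. A secret key shared by sender and receiver defeats this attack, and frequency hopping (FH) is usually operated with such a key.

Wiese and Papadimitratos \cite{WP} asked what FH achieves without one. They model the link as an Arbitrarily Varying Channel (AVC). Their main theorem says that the capacity is positive precisely when the sender power $\Gamma$ is larger than the jammer power $\Lambda$, and that a key then adds nothing to it.

The coding argument behind this theorem is not contained in \cite{WP}. It is supplied by Csisz\'ar's theory of AVCs with general alphabets \cite{Cs}, which extends the finite-alphabet theory of Csisz\'ar and Narayan \cite{CN88}. From \cite{Cs}, the proof in \cite{WP} takes a formula for the common randomness assisted (CR) capacity and a criterion for deterministic codes to attain it. The criterion is verified by studying optimal distributions on finite input sets and bounding the cost of all symmetrizing kernels.

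We give a direct proof which needs only textbook tools. It involves no types, no symmetrizing kernels and no reduction to finite input or output alphabets. The receiver outputs the first message that passes two tests. The first test compares a sum of single-letter scores with a threshold. It rejects a randomly drawn wrong codeword except with exponentially small probability. The second test asks for a large correlation with the channel output. It rejects \emph{any} fixed wrong codeword with high probability, even one that the jammer imitates. The reason is that the sent codeword has correlation about $\Gamma$ per letter, whereas the jammer can contribute at most $\sqrt{\Gamma\Lambda}$. Together, these two facts make a single codebook good against all jamming sequences.

The theorem also needs a correction. In \cite{WP} the noise is only required to have mean zero and finite variance, but one step of the proof uses that it is symmetric. We prove the positivity statement for all such noise, and the equality of the two capacities for all symmetric noise. Equality in the generality stated in \cite{WP} cannot be proved, since we exhibit a counterexample. For general noise we bound the loss instead.

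Several of our ingredients are known. The use of a minimax argument to obtain a decoding rule for random codes goes back to Blackwell, Breiman and Thomasian \cite{BBT}. Our scores are normalized as in the theory of mismatched decoding \cite{GLT}, and giving priority to earlier messages is Feinstein's device \cite{Fe}. Inner product estimates underlie the analysis of the Gaussian AVC in \cite{CN91}. The selection of a codebook by two successive concentration bounds follows \cite{DS,CN88}. Closest to our version of it is the one by Kosut and Kliewer \cite{KK}, who treat finite state sets and apply their bound with a test on pairs of codewords defined through joint types. Our simplification consists in replacing that test by a correlation threshold on single codewords, and in handling the continuous alphabets with one bounded Lipschitz score.

\textit{Notation:} Logarithms are natural. A sequence $\mbf x^n=(\mbf x_1,\ldots,\mbf x_n)$ of vectors in $\mbb R^K$ is regarded as a point of $\mbb R^{Kn}$, with Euclidean norm $\norm{\cdot}$ and inner product $\langle\cdot,\cdot\rangle$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

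\textit{Organization of the paper:} The model and the results are stated in Section II. Theorem 1 and its corollary are proved in Sections III--V. Section VI treats the counterexample, and Section VII contains some closing comments.

\section{System model and main results}

We use the model of \cite{WP}. Fix integers $1\leq J\leq K$ and powers $\Gamma,\Lambda>0$, and let $\mbf e_1,\ldots,\mbf e_K$ be the standard basis of $\mbb R^K$. The sender occupies one subband per time slot, so its alphabet is
\[
	\mc X=\{a\mbf e_k:a\in\mbb R,\ 1\leq k\leq K\}.
\]
The jammer's alphabet $\mc S$ consists of the vectors in $\mbb R^K$ with at most $J$ nonzero components. Inputs $\mbf x\in\mc X$ and $\mbf s\in\mc S$ produce the output
\[
	\mbf x+\mbf s+\mbf N.
\]
The noise $\mbf N=(N_1,\ldots,N_K)$ is drawn independently in each slot. It has independent components, mean zero and $\sigma^2:=\mbb E\norm{\mbf N}^2<\infty$. It need not have a density. We call it \textit{symmetric} if $-\mbf N$ is distributed like $\mbf N$.

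An $(n,\Gamma)$-code with $M$ messages consists of an encoder $f:\{1,\ldots,M\}\to\mc X^n$ with $\norm{f(m)}^2\leq n\Gamma$ for all $m$, and a measurable decoder $\varphi:\mbb R^{Kn}\to\{1,\ldots,M\}$. The jammer chooses a sequence from
\[
	\mc J_\Lambda=\{\mbf s^n\in\mc S^n:\norm{\mbf s^n}^2\leq n\Lambda\}.
\]
The \textit{error} of the code is the supremum over $\mbf s^n\in\mc J_\Lambda$ of
\begin{equation}\label{eq:error}
	\frac1M\sum_{m=1}^M\mbb P[\varphi(f(m)+\mbf s^n+\mbf N^n)\neq m].
\end{equation}
A rate $R$ is achievable if there are $(n,\Gamma)$-codes with $M_n$ messages, $\liminf\frac1n\log M_n\geq R$, whose errors tend to zero. The capacity $C(\Gamma,\Lambda)$ is the supremum of these rates.

A CR code is a random $(n,\Gamma)$-code, independent of the noise, with a fixed number of messages. Its error is obtained by averaging \eqref{eq:error} over the code before taking the supremum. This leads to the CR capacity $C_r(\Gamma,\Lambda)\geq C(\Gamma,\Lambda)$. Both capacities are allowed to be infinite.

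\begin{theorem}\label{thm:main}
\begin{enumerate}
	\item $C(\Gamma,\Lambda)>0$ if and only if $\Gamma>\Lambda$.
	\item If $\Gamma>\Lambda$ and the noise is symmetric, then $C(\Gamma,\Lambda)=C_r(\Gamma,\Lambda)$.
	\item If $\Gamma>\Lambda$, then $C(\Gamma,\Lambda)\geq C_r(\Gamma,\Lambda)-\log K$, whether or not the noise is symmetric.
\end{enumerate}
\end{theorem}

In particular, the conclusion of \cite{WP} that FH does not improve resilience holds without any symmetry assumption.

\begin{cor}
	If $C(\Gamma,\Lambda)>0$, then each subband used on its own has positive capacity.
\end{cor}

The second theorem shows that part 2) fails for general noise, and that the loss in part 3) has the right order.

\begin{theorem}\label{thm:example}
	Let $J=K$, $\Gamma=1$ and $\Lambda=1-\frac1{100K}$, and let every $N_k+1$ be exponentially distributed with mean $1$. Then
	\begin{align}
		C_r(\Gamma,\Lambda)&\geq0.6\log K-8,\label{eq:exlower}\\
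		C(\Gamma,\Lambda)&\leq0.55\log K+2.\label{eq:exupper}
	\end{align}
	Hence $0<C(\Gamma,\Lambda)<C_r(\Gamma,\Lambda)$ for all sufficiently large $K$.
\end{theorem}

\begin{rem}
\begin{enumerate}
	\item Symmetry enters \cite{WP} in the lemma of Section IV. There, changing the sign of the sender input is said to preserve the worst-case mutual information, because the jammer can change its sign too. This argument also has to change the sign of the noise.
	\item For $K=1$, part 3) of Theorem \ref{thm:main} gives equality of the two capacities for general noise, as in \cite[Theorem 5]{Cs}.
\end{enumerate}
\end{rem}

\section{Proof of direct part of Theorem 1}

We pass from CR codes to mutual information, from mutual information to a score, and from the score to a deterministic code.

Let $\mc P$ be the set of distributions on $\mc X$ with second moment at most $\Gamma$, and $\mc P_0$ the set of those members of $\mc P$ which have mean zero. Let $\mc Q$ be the set of distributions on $\mc S$ with second moment at most $\Lambda$. The set $\mc Q$ is convex, tight and weakly closed, hence weakly compact. For independent $\mbf X\sim P$, $\mbf S\sim Q$ and $\mbf N$, put
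\[
	\mbf Y=\mbf X+\mbf S+\mbf N,\qquad I(P,Q)=I(\mbf X;\mbf Y).
\]
Recall that $I(P,Q)$ is concave in $P$ and convex in $Q$.

\begin{lem}\label{lem:fano}
	Let $R<C_r(\Gamma,\Lambda)$ and $Q\in\mc Q$. If the noise is symmetric, then $I(P,Q)>R$ for some $P\in\mc P_0$. In any case, $I(P,Q)>R-\log K$ for some $P\in\mc P_0$.
\end{lem}

\begin{proof}
We first show that every $Q\in\mc Q$ satisfies
\begin{equation}\label{eq:fano}
	C_r(\Gamma,\Lambda)\leq\sup_{P\in\mc P}I(P,Q).
\end{equation}
An i.i.d.\ jammer with law $Q$ may exceed its power, so we modify $Q$ slightly. Let $0<\eta<1$. Given $\mbf S$, let the bit $B$ equal $1$ with probability $\eta$ if $\norm{\mbf S}^2>\Lambda$, and let $B=0$ otherwise. Let $Q'$ be the law of $\mbf S$ given $B=0$. Since
\[
	\mbb E\bigl[(\norm{\mbf S}^2-\Lambda)(1-B)\bigr]\leq-\eta\,\mbb E\bigl[(\norm{\mbf S}^2-\Lambda)^+\bigr],
\]
either $\norm{\mbf S}^2\leq\Lambda$ almost surely, or $Q'$ has second moment strictly below $\Lambda$. In both cases, an i.i.d.\ sequence with law $Q'$ lies in $\mc J_\Lambda$ with probability tending to one.

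CR codes with vanishing error therefore have realizations whose average error probability $\varepsilon_n$ on the memoryless channel with jamming law $Q'$ tends to zero. For such a realization, let $P_i$ be the law of the $i$-th letter of a uniformly chosen codeword. Fano's inequality and concavity give
\[
	(1-\varepsilon_n)\log M_n-\log2\leq\sum_iI(P_i,Q')\leq nI(P_*,Q'),
\]
where $P_*=\frac1n\sum_iP_i\in\mc P$. Thus \eqref{eq:fano} holds with $Q'$ in place of $Q$. For every $P$,
\[
	(1-\eta)I(P,Q')\leq I(\mbf X;\mbf Y\vert B)\leq I(P,Q)+H(B),
\]
and \eqref{eq:fano} follows as $\eta\to0$.

Now let the noise be symmetric. Denote the reflections of $P,Q$ in the origin by $\check P,\check Q$, so that $I(\check P,Q)=I(P,\check Q)$. By \eqref{eq:fano}, some $P\in\mc P$ has $I(P,\frac{Q+\check Q}2)>R$. Then $\frac{P+\check P}2\in\mc P_0$, and
\[
	I\bigl(\tfrac{P+\check P}2,Q\bigr)\geq\frac{I(P,Q)+I(P,\check Q)}2\geq I\bigl(P,\tfrac{Q+\check Q}2\bigr)>R.
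\]

For general noise, take $P\in\mc P$ with $I(P,Q)>R$ and write $\mbf X=A\mbf e_\kappa$. The law of $\mbf X'=(A-\mbb E[A\vert\kappa])\mbf e_\kappa$ belongs to $\mc P_0$. With $\mbf Y'=\mbf X'+\mbf S+\mbf N$, we have
\begin{align*}
	I(\mbf X';\mbf Y')&=I(\mbf X',\kappa;\mbf Y')\geq I(\mbf X';\mbf Y'\vert\kappa)\\
	&=I(\mbf X;\mbf Y\vert\kappa)\geq I(\mbf X;\mbf Y)-\log K.\qedhere
\end{align*}
\end{proof}

A \textit{score} is a random pair $(\mbf X,G)$, where $\mbf X\in\mc X$ has mean zero and $G:\mbb R^K\to\mbb R$ is a random function with
\begin{equation}\label{eq:normal}
	\mbb E\bigl[e^{G(\mbf y)}\bigr]\leq1\qquad\text{for all }\mbf y\in\mbb R^K.
\end{equation}
We also require that, for some constant $L$, all realizations of $G$ are $L$-Lipschitz and satisfy $\lvert G\rvert\leq L$. The \textit{power} of the score is $\mbb E\norm{\mbf X}^2$. Its \textit{value} against $Q\in\mc Q$ is
\[
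	V(Q)=\mbb E[G(\mbf X+\mbf S+\mbf N)],
\]
where $(\mbf X,G)$, $\mbf S\sim Q$ and $\mbf N$ are independent. The function $V$ is affine and weakly continuous. A finite mixture of scores is again a score, and its power and value are the corresponding averages.

\begin{lem}\label{lem:score}
	Let $R\geq0$. Assume that for every $Q\in\mc Q$ there is a $P\in\mc P_0$ with $I(P,Q)>R$. Then for every $\gamma<\Gamma$ close enough to $\Gamma$, there is a score of power $\gamma$ with $\min_{Q\in\mc Q}V(Q)>R$.
\end{lem}

\begin{proof}
Fix $Q$ and a corresponding $P$, and let $\mbf X'\sim P$ be independent of $(\mbf X,\mbf Y)$. The Donsker--Varadhan formula \cite[Lemma 1.4.3]{DE} states that
\[
	I(\mbf X;\mbf Y)=\sup_h\Bigl\{\mbb E[h(\mbf X,\mbf Y)]-\log\mbb E\bigl[e^{h(\mbf X',\mbf Y)}\bigr]\Bigr\},
\]
where $h$ ranges over the bounded continuous functions. Each of these is a pointwise limit of uniformly bounded Lipschitz functions. So the term in braces exceeds $R$ for some bounded Lipschitz $h$. Set
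\[
	G(\mbf y)=h(\mbf X,\mbf y)-\log\mbb E\bigl[e^{h(\mbf X',\mbf y)}\bigr].
\]
Then $(\mbf X,G)$ is a score of power at most $\Gamma$, and $V(Q)>R$ by Jensen's inequality.

By compactness of $\mc Q$, finitely many of these scores, with values $V_1,\ldots,V_r$, satisfy $\min_Q\max_jV_j(Q)>R$. The minimax theorem for continuous biaffine functions on compact convex sets gives
\[
	\max_\alpha\min_Q\sum_j\alpha_jV_j(Q)=\min_Q\max_jV_j(Q),
\]
where $\alpha$ ranges over probability vectors. Hence one mixture $(\mbf X,G)$, of power at most $\Gamma$, has $\min_QV(Q)>R$.

Finally, write $\gamma=(1-\eta)\Gamma$. With probability $\eta$, replace this score by $(\pm a\mbf e_1,0)$, where the sign is uniform and $a$ solves $(1-\eta)\mbb E\norm{\mbf X}^2+\eta a^2=\gamma$. The power becomes $\gamma$. The value is multiplied by $1-\eta$, so its minimum stays above $R$ if $\eta$ is small.
\end{proof}

\begin{lem}\label{lem:code}
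	If a score has power $\gamma$ with $\sqrt{\Gamma\Lambda}<\gamma<\Gamma$, then $C(\Gamma,\Lambda)\geq v:=\min_{Q\in\mc Q}V(Q)$.
\end{lem}

\begin{proof}
We may assume $v>0$. Fix $0<R<\rho<v$ and $\sqrt{\Gamma\Lambda}<\theta<\gamma$. Let $n$ be large and $M=\lceil e^{nR}\rceil$.

\textit{The code.} Let $U=(\mbf X^n,G^n)$ consist of $n$ independent copies of the score. For a realization $u=(\mbf x^n,g^n)$ with $\norm{\mbf x^n}^2\leq n\Gamma$, we combine the two tests into
\[
	\psi(u,\mbf y^n)=\min\Bigl\{\sum_ig_i(\mbf y_i)-n\rho,\ \langle\mbf x^n,\mbf y^n\rangle-n\theta\Bigr\}.
\]
If $\norm{\mbf x^n}^2>n\Gamma$, we set $\psi(u,\cdot)=-\infty$. Any $M$ realizations $u_m=(\mbf x^n(m),g^n(m))$ define an $(n,\Gamma)$-code. The encoder sends $\mbf x^n(m)$, or zero if $\mbf x^n(m)$ violates the power constraint. The decoder outputs the smallest $m$ with $\psi(u_m,\mbf y^n)\geq0$, or $1$ if there is none.

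\textit{Reduction to finitely many jamming sequences.} Let $\xi_m(\mbf s^n)$ be the probability that $\mbf y^n=\mbf x^n(m)+\mbf s^n+\mbf N^n$ satisfies
\[
	\psi(u_m,\mbf y^n)<1\quad\text{or}\quad\psi(u_l,\mbf y^n)\geq-1\text{ for some }l<m.
\]
Note that $\xi_m=1$ if $\mbf x^n(m)$ violates the power constraint. Round each of the $Kn$ entries of a jamming sequence towards zero to a multiple of $n^{-2}$. This maps $\mc J_\Lambda$ onto a subset $\mc J'\subset\mc J_\Lambda$ with
\[
	\lvert\mc J'\rvert\leq(2n^2\sqrt{n\Lambda}+1)^{Kn}=e^{O(n\log n)},
\]
and it moves no sequence by more than $\sqrt Kn^{-3/2}$. Whenever $\psi(u,\cdot)$ is finite, it is Lipschitz with constant $\sqrt n\max(L,\sqrt\Gamma)$. So for large $n$, rounding changes it by at most $1$. The error of the code is therefore at most
\begin{equation}\label{eq:net}
	\max_{\mbf s^n\in\mc J'}\frac1M\sum_{m=1}^M\xi_m(\mbf s^n).
\end{equation}

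\textit{Three estimates.} Fix $\mbf s^n\in\mc J'$ and put $\mbf Y^n=\mbf X^n+\mbf s^n+\mbf N^n$. For a fixed realization $u$, let $p(u)=\mbb P[\psi(u,\mbf Y^n)\geq-1]$. We claim that
\begin{align}
	\mbb P[\psi(U,\mbf Y^n)<1]&\leq\delta_n,\label{eq:true}\\
	\mbb E[p(U)]&\leq e^{1-n\rho},\label{eq:mean}\\
	p(u)&\leq b/n\quad\text{for every }u,\label{eq:max}
\end{align}
where $\delta_n\to0$ and the constant $b>0$ do not depend on $\mbf s^n$.

The empirical distribution $Q$ of $\mbf s_1,\ldots,\mbf s_n$ lies in $\mc Q$. Thus $\sum_iG_i(\mbf Y_i)$ has mean $nV(Q)\geq nv$ and variance at most $nL^2$. Moreover,
\[
	\langle\mbf X^n,\mbf Y^n\rangle=\norm{\mbf X^n}^2+\langle\mbf X^n,\mbf s^n+\mbf N^n\rangle.
\]
Here $\norm{\mbf X^n}^2/n$ tends to $\gamma\in(\theta,\Gamma)$ in probability, and the last term has mean zero and variance at most $n\gamma(\Lambda+\sigma^2)$. Chebyshev's inequality gives \eqref{eq:true}.

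For each fixed $\mbf y^n$, Markov's inequality and \eqref{eq:normal} show that $\mbb P[\sum_iG_i(\mbf y_i)\geq n\rho-1]\leq e^{1-n\rho}$. Integrating this against the law of $\mbf Y^n$ gives \eqref{eq:mean}.

In \eqref{eq:max}, we may assume that $u=(\mbf x^n,g^n)$ has $\norm{\mbf x^n}^2\leq n\Gamma$. Then $\langle\mbf x^n,\mbf s^n\rangle\leq n\sqrt{\Gamma\Lambda}$ by the Cauchy--Schwarz inequality, so $\psi(u,\mbf Y^n)\geq-1$ forces
\[
	\langle\mbf x^n,\mbf X^n+\mbf N^n\rangle\geq n(\theta-\sqrt{\Gamma\Lambda})-1.
\]
The left-hand side has mean zero and variance at most $n\Gamma(\gamma+\sigma^2)$. Chebyshev's inequality gives \eqref{eq:max}.

\textit{Choice of the codebook.} Build the code from independent copies $U_1,\ldots,U_M$ of $U$, and fix $\varepsilon>0$. Now $\xi_m=\xi_m(\mbf s^n)\in[0,1]$ is a function of $U_1,\ldots,U_m$. By \eqref{eq:true} and the union bound,
\[
	\bar\xi_m:=\mbb E[\xi_m\vert U_1,\ldots,U_{m-1}]\leq\delta_n+\sum_{l<m}p(U_l).
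\]
Azuma's inequality for martingale differences bounded by $1$ yields
\begin{equation}\label{eq:azuma}
	\mbb P\Bigl[\sum_{m=1}^M(\xi_m-\bar\xi_m)\geq\varepsilon M\Bigr]\leq e^{-\varepsilon^2M/2}.
\end{equation}
By the Chernoff bound, a sum $T$ of independent $[0,1]$-valued random variables satisfies $\mbb P[T\geq t]\leq(e\,\mbb E[T]/t)^t$ for $t>0$. Because of \eqref{eq:max}, this applies to the variables $np(U_l)/b$. With $t=n\varepsilon/b$ and \eqref{eq:mean}, we get
\begin{equation}\label{eq:chernoff}
	\mbb P\Bigl[\sum_{l=1}^Mp(U_l)\geq\varepsilon\Bigr]\leq\Bigl(\frac{Me^{2-n\rho}}{\varepsilon}\Bigr)^{n\varepsilon/b}.
\end{equation}
As $0<R<\rho$, both \eqref{eq:azuma} and \eqref{eq:chernoff} are $e^{-\Omega(n^2)}$, while $\lvert\mc J'\rvert=e^{O(n\log n)}$. So for all large $n$, some codebook avoids both events for every $\mbf s^n\in\mc J'$. By \eqref{eq:net}, its error is at most $\delta_n+2\varepsilon$. Since $\varepsilon$ was arbitrary, $R$ is achievable.
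\end{proof}

Now let $\Gamma>\Lambda$, so that $\sqrt{\Gamma\Lambda}<\Gamma$. By Lemmas \ref{lem:score} and \ref{lem:code}, we have $C(\Gamma,\Lambda)>R$ for every $R\geq0$ which satisfies the assumption of Lemma \ref{lem:score}.

The assumption always holds for $R=0$. Indeed, let $\mbf X$ be uniform on $\{\pm\sqrt\Gamma\mbf e_1\}$. For every $Q\in\mc Q$ we have $\mbb E\mbf X=0$ and $\mbb E\langle\mbf X,\mbf Y\rangle=\Gamma$, so $\mbf X$ and $\mbf Y$ are dependent and $I(\mbf X;\mbf Y)>0$. Thus $C(\Gamma,\Lambda)>0$.

By Lemma \ref{lem:fano}, the assumption holds for $0\leq R<C_r(\Gamma,\Lambda)$ if the noise is symmetric, and for $0\leq R<C_r(\Gamma,\Lambda)-\log K$ in general. This proves parts 2) and 3).

\section{Proof of converse for Theorem 1}

This is the classical argument in which the jammer sends a codeword, as in \cite{CN91,WP}. We allow an additional shift, which will be needed for Theorem \ref{thm:example}.

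\begin{lem}\label{lem:imitate}
	Let $(f,\varphi)$ be an $(n,\Gamma)$-code with $M$ messages and error $\varepsilon$, and let $\mbf t^n\in\mbb R^{Kn}$. Then the set $\mc B=\{m:f(m)+\mbf t^n\in\mc J_\Lambda\}$ has at most $1+2\varepsilon M$ elements.
\end{lem}

\begin{proof}
For $m,l\in\mc B$, let $\lambda(m,l)$ be the error probability of message $m$ under the jamming sequence $f(l)+\mbf t^n$. Exchanging $m$ and $l$ does not change the channel output, so $\lambda(m,l)+\lambda(l,m)\geq1$ for $m\neq l$. Hence
\[
	\frac{\lvert\mc B\rvert(\lvert\mc B\rvert-1)}2\leq\sum_{l\in\mc B}\sum_{m\in\mc B}\lambda(m,l)\leq\lvert\mc B\rvert M\varepsilon.\qedhere
\]
\end{proof}

If $\Gamma\leq\Lambda$ and $\mbf t^n=0$, then $\mc B$ contains all messages because $\mc X\subset\mc S$. Every code with $M\geq2$ thus has error at least $(M-1)/(2M)\geq1/4$, and $C(\Gamma,\Lambda)=0$. This completes the proof of Theorem \ref{thm:main}.

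\section{Proof of the corollary to Theorem 1}

If $C(\Gamma,\Lambda)>0$, then $\Gamma>\Lambda$. Subband $k$ on its own is an FH channel with $K=J=1$ and noise $N_k$. Part 1) of Theorem \ref{thm:main}, applied to this channel, shows that its capacity is positive.

\section{Proof of Theorem 2}

The receiver may add $1$ to every output, so we take the $N_k$ to be exponential with mean $1$, and in particular nonnegative. Negative pulses then stand out from the noise and reveal the subband in use. A CR code can consist of negative pulses only. A deterministic code cannot, because the jammer could imitate its codewords cheaply by leaving out their common mean.

We begin with \eqref{eq:exlower}. The bound is negative for $K<10^4$, so assume $K\geq10^4$. Let $\mbf X=-\mbf e_\kappa$ with $\kappa$ uniform on $\{1,\ldots,K\}$. Put $\mc D(\mbf y)=\{k:y_k<-\frac1{25}\}$ and
\[
	e^{G(\mbf y)}=
	\begin{cases}
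		\frac12+\frac K{2\lvert\mc D(\mbf y)\rvert}&\text{if }\kappa\in\mc D(\mbf y),\\
		\frac12&\text{otherwise}.
	\end{cases}
\]
Then $G$ is bounded and satisfies \eqref{eq:normal}. Let $\mbf S\sim Q\in\mc Q$ and $\mbf Y=\mbf X+\mbf S+\mbf N$. Every $k\neq\kappa$ in $\mc D(\mbf Y)$ has $S_k<-\frac1{25}$, so $\lvert\mc D(\mbf Y)\rvert\leq1+625\norm{\mbf S}^2$ and
\[
	G(\mbf Y)\geq1_{\{\kappa\in\mc D(\mbf Y)\}}\log K-\log\bigl(2+1250\norm{\mbf S}^2\bigr).
\]
We have $\kappa\in\mc D(\mbf Y)$ whenever $N_\kappa<\frac{23}{25}$ and $S_\kappa\leq\frac1{25}$. The first condition has probability $1-e^{-23/25}>0.6$. The second fails with probability at most $625/K$, because $\mbb E[S_\kappa^2]\leq1/K$. By Jensen's inequality,
\begin{align*}
	\mbb E[G(\mbf Y)]&\geq\bigl(0.6-\tfrac{625}K\bigr)\log K-\log1252\\
	&\geq0.6\log K-8=:v.
\end{align*}

If $v>0$, let $0<R<\rho<v$ and $M=\lceil e^{nR}\rceil$. Use the common randomness to draw $n$ independent copies of $(\mbf X,G)$ for each message. Every codeword has energy exactly $n$. Decode to the first message with $\sum_iG_i(\mbf y_i)\geq n\rho$. For any $\mbf s^n\in\mc J_\Lambda$, the sum for the sent message has mean at least $nv$ and variance $O(n)$. By \eqref{eq:normal}, each other message passes with probability at most $e^{-n\rho}$. The error of this CR code is thus at most $O(1/n)+Me^{-n\rho}$, which proves \eqref{eq:exlower}.

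We turn to \eqref{eq:exupper}. Define a probability density $q$ on $\mbb R^K$ by multiplying $\exp(-\sum_k\lvert y_k\rvert)$ by $\frac12$ if no component of $\mbf y$ is negative, by $\frac1{2K}$ if exactly one is, and by $0$ otherwise. Let $w$ be the output density when the sender inputs $a\mbf e_k$ and the jammer is silent. On the support of $w$,
\[
	\frac{w(\mbf y)}{q(\mbf y)}=
	\begin{cases}
		2e^a&\text{if }y_k\geq0,\\
		2Ke^{a+2\lvert y_k\rvert}\leq2Ke^{\lvert a\rvert}&\text{if }a\leq y_k<0.
	\end{cases}
\]
The second case has probability $1-e^{-a^-}\leq a^-$. So the relative entropy satisfies
\begin{equation}\label{eq:div}
	D(w\Vert q)\leq\log2+\lvert a\rvert+a^-\log K.
\end{equation}

Consider an $(n,1)$-code with $M$ messages and error $\varepsilon$. The amplitudes $a_1,\ldots,a_n$ of any codeword $f(m)$ satisfy $\sum_ia_i^-\leq\sum_i\lvert a_i\rvert\leq n$. Let all entries of $\mbf t^n$ equal $\frac1{10K}$. If $\sum_ia_i\leq-n/10$, then
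\[
	\norm{f(m)+\mbf t^n}^2\leq n+\frac1{5K}\sum_ia_i+\frac n{100K}\leq n\Lambda.
\]
Since $J=K$, the message $m$ then belongs to the set $\mc B$ of Lemma \ref{lem:imitate}. Every message outside $\mc B$ therefore has
\[
	\sum_ia_i^-=\frac12\sum_i(\lvert a_i\rvert-a_i)\leq0.55n.
\]

Now let the jammer be silent. The mutual information between a uniform message and the output is at most the average, over messages, of the relative entropy between the output law and the $n$-fold product of $q$. Fano's inequality and \eqref{eq:div} give
\begin{multline*}
	(1-\varepsilon)\log M-\log2\\
	\leq n(1+\log2)+n\Bigl(0.55+\frac{\lvert\mc B\rvert}M\Bigr)\log K.
\end{multline*}
Along any sequence of codes with positive rate and vanishing error, $\lvert\mc B\rvert/M\to0$ by Lemma \ref{lem:imitate}. This proves \eqref{eq:exupper}. Finally, $C(\Gamma,\Lambda)>0$ by Theorem \ref{thm:main}.

\section{Discussion}

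Each hypothesis of the direct part has a single role. The condition $\Gamma>\Lambda$ leaves room for the correlation threshold $\theta$. The resulting bound \eqref{eq:max} is only of order $1/n$, but it holds for every competing codeword, and this turns the exponential estimate \eqref{eq:mean} into the superexponential estimate \eqref{eq:chernoff}. Symmetry of the noise serves only to find inputs of mean zero in Lemma \ref{lem:fano}.

On a single subband, any input can be given mean zero by a translation, which does not affect mutual information. The FH alphabet is a union of coordinate axes and does not admit translations when $K\geq2$. This is why asymmetric noise is harmless in \cite[Theorem 5]{Cs} but not here. That a state constraint can leave the capacity strictly between zero and the CR capacity was first shown, for finite alphabets, in \cite{CN88}.

The constants in Theorem \ref{thm:example} were chosen for ease of checking, and its two bounds separate only when $\log K>200$. We have not determined the smallest $K$ for which a gap can occur, nor exactly which asymmetric noise distributions and values of $J$ still give equality.

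\end{document}
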